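\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\title{The cubic cost of zeroth-order optimisation under multiplicative noise and under star-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations are needed to minimise, to accuracy $\eps$, a function $f$ from a convex body of $\R^d$ to $[0,1]$ whose minimiser is not too close to the border. In a first setting, $f$ is convex with minimum $0$, and the evaluations are multiplied by i.i.d.\ factors in $[e^{-\sigma},1]$, where $1\le\sigma\le\log(1/\eps)$. In a second setting, the evaluations are exact, but $f$ is only measurable and star-convex. For $d\ge6$ and $\eps\le d^{-C}$, we prove that the minimax budgets are respectively $\sigma^2d^3\log(1/\eps)$ and $d^3\log^3(1/\eps)$, up to powers of $\log(d\log(1/\eps))$. Exact evaluations of a convex function cost only about $d^2\log(1/\eps)$. Hence both relaxations cost a factor $d$, and no algorithm converges linearly over all continuous star-convex functions. Both upper bounds come from one simple update of a Gaussian distribution. The star-convex lower bound follows from the noisy convex one, because a star-convex function can carry its own noise.
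\end{abstract}

\section{Introduction}

Let $d\ge2$, let $\X\subset\R^d$ be a compact convex set with non-empty interior, and let $f:\X\to[0,1]$ be a Borel function with a minimiser $x^*$. Write $f^*=f(x^*)$. A possibly randomised learner sequentially queries $n$ points $x_t\in\X$, receives one number $y_t$ for each, and outputs $\hat x\in\X$. The aim is that $f(\hat x)-f^*\le\eps$, for a given $\eps\in(0,1/4]$. We study two settings.
\begin{itemize}
\item \textbf{Setting M (multiplicative noise).} The function $f$ is convex, $f^*=0$, and $y_t=\xi_tf(x_t)$. The $\xi_t$ are i.i.d.\ in $[e^{-\sigma},1]$. The learner knows $\sigma$, but not their law.
\item \textbf{Setting S (star-convexity).} We have $y_t=f(x_t)$, the value $f^*$ is unknown, and for a known $\gamma\in(0,1]$,
\begin{equation}\label{eq:star}
f(x^*+s(x-x^*))-f^*\le s^\gamma\,(f(x)-f^*)\qquad\text{for all }x\in\X,\ s\in[0,1].
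\end{equation}
\end{itemize}
For $\gamma=1$, Equation~\eqref{eq:star} is star-convexity~\cite{NP}. For differentiable $f$ it is $\gamma$-quasar-convexity~\cite{HSS}.

For convex functions and exact values, $O(d^2\log d\,\log(1/\eps))$ queries suffice~\cite{Protasov}, and the exponent $2$ is optimal for deterministic methods~\cite{Kerger}. With additive noise, Carpentier~\cite{Carpentier} adapted the center of gravity method and obtained the budget $d^4/\eps^2$ up to logarithms. Second-order methods reach $d^3/\eps^2$~\cite{LG,Fokkema}, the order conjectured in~\cite{BEL}, and the corresponding regret is now achievable against an adversary~\cite{Bakhtiari}. For a fixed function, however, the cubic order is not optimal: the exponent of $d$ lies between $5/2$~\cite{RH} and $2+1/\sqrt2$~\cite{ODG}. The saving comes from learning the shape of $f$ at high levels, where additive noise is comparatively small. Multiplicative noise removes this possibility.

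Noise that decreases near the optimum is listed as an open direction in~\cite{ODG}. It is a standard model for evolution strategies~\cite{JAH}. It has also been studied under a quadratic growth assumption~\cite{Zhan}, and for small adversarial errors~\cite{MV}. For measurable star-convex functions, Lee and Valiant~\cite{LV} proved that a budget polynomial in $d$ and $\log(1/\eps)$ suffices. To our knowledge, the optimal polynomial was not known in either setting.

We determine both. Write $N_M$ and $N_S$ for the smallest budgets with which one algorithm succeeds with probability $1/2$ on all instances whose minimiser is not too close to the border (Assumption~\ref{ass}). Write $L=\log(1/\eps)$. There are absolute constants $c,C>0$ such that, for every convex body, $d\ge6$, $\eps\le d^{-C}$, $1\le\sigma\le L$ and $\gamma\in(0,1]$,
\begin{align*}
c\,\sigma^2d^3L\ &\le\ N_M\ \le\ C\,\sigma^2d^3L\,\log^4(dL),\\
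c\,(dL/\gamma)^3\ &\le\ N_S\ \le\ C\,(dL/\gamma)^3\log^2(dL/\gamma).
\end{align*}
Thus a constant relative noise keeps linear convergence for convex functions, but raises the exponent of $d$ from $2$ to $3$. For star-convex functions and large $n$, the best error after $n$ exact queries is $\exp(-n^{1/3}/d)$, up to logarithmic factors in the exponent. The hard star-convex functions are continuous, but their modulus of continuity is not controlled, so we do not claim this lower bound for a class with a fixed Lipschitz constant. We also do not settle the exponent for additive noise.

Our starting point is the key lemma of~\cite{Carpentier}. It contracts a smoothing neighbourhood towards the minimiser, and shows that the smoothed gradient is informative when enlarging the neighbourhood changes the average of $f$ only a little. We take from that paper this contraction argument, and the device of protecting $2d$ points around $x^*$. Contractions towards a candidate also define the kernels of~\cite{BEL}. Updating a Gaussian from one-point estimates of a gradient and a Hessian is done in~\cite{LG,Fokkema}, and is close to covariance adaptation~\cite{HO}. Truncated logarithms of $f$, and random widths in the thin directions, come from~\cite{LV}. Our hard convex functions are a variant of the hidden tubes of~\cite{RH}, from which we also take the posterior Fisher matrix. The ingredients that we believe to be new are a quadratic score that needs only monotonicity along rays, the probe used in Setting M, a log-determinant bound obtained from Hardy's inequality, and the reduction from Setting M to Setting S.

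Section~\ref{sec:prel} introduces the score. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:low} the lower bounds. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

Write $|\cdot|$ for the Euclidean norm, $\mathbb B_2(R)$ for the centred ball of radius $R$, and $(e_i)_{i\le d}$ for the canonical basis. Write $\|\cdot\|_F$ for the Frobenius norm, $\|Y\|_{L^2}=(\E Y^2)^{1/2}$, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. By John's theorem we can, and do, choose affine coordinates such that
$$\mathbb B_2(1)\subset\X\subset\mathbb B_2(d).$$
Write $\|x\|_\X=\inf\{s>0:x\in s\X\}$. As in~\cite{Carpentier}, we keep the minimiser slightly away from the border.

\begin{assumption}\label{ass}
It holds that $x^*\in(1-\eps)\X$.
\end{assumption}

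\subsection{Extension of the function}

Set $\phi(x)=\big(1+2(\|x\|_\X-1)/\eps\big)_+$. This known convex function vanishes on $(1-\eps/2)\X$ and equals $1$ on the border of $\X$. For $\xi\in(0,1]$, set $F_\xi=\xi f$ on $\X$ and $F_\xi=\phi$ elsewhere. To \emph{observe} a point $x\in\R^d$ means to obtain $F_\xi(x)$ with a fresh noise $\xi$, where $\xi=1$ in Setting S. This costs at most one query. In Setting M we put $\gamma=1$.

\begin{lemma}\label{lem:ext}
Let Assumption~\ref{ass} hold. Let $w=x^*$ in Setting S, and let $w$ be any point of $(1-\eps/2)\X$ in Setting M. For all $x\in\R^d$ and $s\ge0$,
$$F_\xi(w+e^s(x-w))-F_\xi(w)\ge e^{\gamma s}\big(F_\xi(x)-F_\xi(w)\big).$$
In Setting M, the sublevel sets of $F_\xi$ are moreover convex.
\end{lemma}

\subsection{A quadratic score}

The algorithm maintains a Gaussian $\mathcal N(\mu,\Sigma)$ over candidate minimisers. For a candidate $w$, write $z_w=\Sigma^{-1/2}(w-\mu)$. Fix $\ell,\Lambda\ge1$, a width $r\ge0$, and $\lambda\in[\frac1{48d\ell},\frac1{16d\ell}]$. We sample from a narrower Gaussian:
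\begin{equation}\label{eq:X}
X=\mu+\Gamma^{1/2}G,\qquad \Gamma=\lambda\Sigma+r^2I,\qquad G\sim\mathcal N(0,I).
\end{equation}
Set $\omega_w=\Gamma^{-1/2}(w-\mu)$ and
$$P_w=\big(1+\lambda\langle G,\omega_w\rangle\big)\big(\langle G,G-\omega_w\rangle-d\big)-\lambda\langle\omega_w,G-\omega_w\rangle.$$
We say that a Borel function $h:\R^d\to[0,\Lambda]$ has \emph{slope $\theta$ from $w$ on a set $\mathcal G$} if $s\mapsto h(w+e^s(x-w))$ is non-decreasing for every $x\in\R^d$, and has lower right derivative at least $\theta$ at $s=0$ for every $x\in\mathcal G$. The next lemma is the core of the upper bounds. It requires neither convexity nor continuity.

\begin{lemma}\label{lem:score}
Let $|z_w|^2\le4d$. If $h$ has slope $\theta\in[0,1]$ from $w$ on a Borel set $\mathcal G$, then
$$\E[h(X)P_w]\ge\theta\,\Pb(X\in\mathcal G)-\ell^{-1/2}-C\Lambda d\sqrt\ell\,e^{-\ell}.$$
\end{lemma}

The variable $P_w$ is a quadratic polynomial in $z_w$. To see this, set
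$$R=(\lambda\Sigma\Gamma^{-1})^{1/2},\qquad \beta=\frac{\lambda(|G|^2-d-1)-1}{\sqrt\lambda}\,RG,\qquad B=R(GG^\top-I)R.$$
Then $0\preceq R\preceq I$ and $\omega_w=\lambda^{-1/2}Rz_w$, and expanding gives $P_w=|G|^2-d+\langle\beta,z_w\rangle-z_w^\top Bz_w$. Its mean over $w\sim\mathcal N(\mu,\Sigma)$ is
\begin{equation}\label{eq:Pbar}
\bar P=|G|^2-d-\tr B=r^2\big(G^\top\Gamma^{-1}G-\tr\Gamma^{-1}\big),
\end{equation}
which vanishes when $r=0$. Given a response $u\in[0,\Lambda]$, we define the \emph{score}
$$S(w)=u\,(P_w-\bar P)=u\,\big(\langle\beta,z_w\rangle-z_w^\top Bz_w+\tr B\big).$$
It has mean zero over the candidates. We will choose $u$ so that, by Lemma~\ref{lem:score}, its expectation is positive near $x^*$.

\section{Algorithm}\label{sec:alg}

Instead of cutting a convex set, the algorithm multiplies its Gaussian density by $e^{\eta S}$. Since $S$ is quadratic, the result is again Gaussian. The parameters are
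$$\begin{array}{llll}
\text{Setting M:}&\zeta=\eps e^{-\sigma},&\Lambda=\sigma+C_1\log d,&\nu=\eps\zeta/2,\\[2pt]
\text{Setting S:}&\zeta=\eps,&\Lambda=C_1\gamma^{-1}\log(d/\eps),&\nu=e^{-9\Lambda},
\end{array}$$
and in both settings $\kappa=10^{-3}$, $\ell=C_2\log\big(d\Lambda\log(d/\nu)\big)$, and
$$\lambda_0=\frac1{48d\ell},\qquad\eta=\frac{c_1}{(d\Lambda\ell)^2},\qquad\alpha=\frac{\kappa\eta}2,\qquad T=\Big\lceil\frac{d\log(20d/\nu)}{\alpha}\Big\rceil.$$
The absolute constants are chosen in this order: $C_1$ large, $c_1$ small, $C_2$ large.

\subsection{Part 1: probing the function}

A probe takes $(\mu,\Sigma)$ and returns $(\lambda,r,G,u)$. All random draws below are independent, and $U$ is uniform on $[0,1]$.

\paragraph{Probe for Setting S.}
\begin{enumerate}
\item Set $\lambda=\lambda_0$ and $r=e^{-8\Lambda U}$. Draw $X$ as in Equation~\eqref{eq:X}, and observe $y$ at $X$.
\item Draw an independent copy $X'$ of $X$, with its own width, and observe $y'$ at $X'$.
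\item Set $u=\min\Big\{\frac1\gamma\log\Big(1+\frac{(y-y')_+}{\eps\max(1,y')}\Big),\Lambda\Big\}$.
\end{enumerate}
The reference value $y'$ stands in for the unknown $f^*$. The width $r$ stops the algorithm from spending its budget on directions that it already knows very precisely.

\paragraph{Probe for Setting M.} Set $r=0$. Draw $X',X^\circ\sim\mathcal N(\mu,\lambda_0\Sigma)$ and observe $y',y^\circ$ at these points. Then toss a fair coin between two branches.
\begin{enumerate}
\item[(a)] Set $\lambda=\lambda_0$, draw $X$ as in Equation~\eqref{eq:X}, and observe $y$ at $X$. Set $u=\min\{\log_+(y/y'),\Lambda\}$, with $u=0$ if $y'=0$.
\item[(b)] Set $\lambda=3\lambda_0$ and draw $X$ as in Equation~\eqref{eq:X}. Observe $y$ at $X_\tau=X^\circ+\tau(X-X^\circ)$, where $\tau=e^{-\Lambda U}/2$. Set $u=\Lambda\one\{e^\sigma y^\circ\le y'<y\}$.
\end{enumerate}
Branch (a) is informative when the values at two random points are often comparable. Otherwise the function is steep, and branch (b) uses the convexity of a sublevel set instead.

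\subsection{Part 2: updating the Gaussian}

From the output of the probe, compute $\beta$, $B$ and $H=I+2\eta uB$. As $B\succeq-I$ and $\eta\Lambda\le1/4$, we have $H\succeq I/2$. The reweighted Gaussian has parameters
\begin{equation}\label{eq:upd}
\mu'=\mu+\eta u\,\Sigma^{1/2}H^{-1}\beta,\qquad\Sigma'=\Sigma^{1/2}H^{-1}\Sigma^{1/2}.
\end{equation}
We then inflate $\Sigma'$ if its volume has fallen below the schedule $s_t=\frac d2\log d-\alpha t$. This is what keeps $|z_w|^2$ of order $d$ near $x^*$.

\subsection{Part 3: final algorithm}

\begin{algorithm}[ht]
\caption{Gaussian reweighting}\label{alg}
\begin{algorithmic}[1]
\Require $\eps$, $\delta\in(0,1/2]$, and $\sigma$ or $\gamma$
\For{$\lceil\log_2(1/\delta)\rceil$ independent runs}
\State Set $\mu_0=0$ and $\Sigma_0=dI$
\For{$t=0,\ldots,T-1$}
\State Run the probe at $(\mu_t,\Sigma_t)$ and compute $(\mu',\Sigma')$ by Equation~\eqref{eq:upd}
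\State Let $\varsigma\ge1$ be the smallest number with $\frac12\log\det(\varsigma\Sigma')\ge s_{t+1}$
\State Set $\mu_{t+1}=\mu'$ and $\Sigma_{t+1}=\varsigma\Sigma'$
\EndFor
\EndFor
\State \textbf{return} the queried point $\hat x$ with the smallest observation ($0$ if there is none)
\end{algorithmic}
\end{algorithm}

Each round uses at most three queries, three evaluations of $\|\cdot\|_\X$, one eigendecomposition, and $O(d^3)$ further arithmetic operations.

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold. With probability at least $1-\delta$, Algorithm~\ref{alg} returns $\hat x$ such that $f(\hat x)-f^*\le\eps$. Writing $\bar L=\log(d/\eps)$, its budget is at most
\begin{align*}
&C\,d^3(\sigma+\log d)^2(\bar L+\sigma)\,\log^2\big(d(\bar L+\sigma)\big)\log(1/\delta)&&\text{in Setting M,}\\
&C\,(d\bar L/\gamma)^3\log^2(d\bar L/\gamma)\log(1/\delta)&&\text{in Setting S.}
\end{align*}
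\end{theorem}

\section{Lower bounds}\label{sec:low}

In the next two theorems, $c_0,C_0>0$ are absolute constants, and algorithms may be adaptive and randomised. The hard functions have $x^*\in\frac34\X$, so that they satisfy Assumption~\ref{ass}.

\begin{theorem}\label{thm:lowM}
Let $d\ge6$, $\eps\le d^{-C_0}$ and $0<\sigma\le\log(1/\eps)$. In Setting M, let $\xi_t=e^{-\sigma Z_t}$, where $Z_t$ has density $2\sin^2(\pi z)$ on $[0,1]$. For every algorithm with budget
$$1\le n\le c_0\,\sigma^2d^3\log(1/\eps),$$
there is a convex $f:\X\to[0,1]$ with $f^*=0$ such that $\Pb(f(\hat x)\le\eps)\le1/8$.
\end{theorem}

The hard functions in this theorem are homogeneous around $x^*$. Multiplying such a function by a different constant on each ray preserves star-convexity. A learner who does not know $x^*$ never queries the same ray twice, so random constants look like fresh noise. Taking $\sigma$ of order $\log(1/\eps)/\gamma$ gives the following result.

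\begin{theorem}\label{thm:lowS}
Let $d\ge6$, $\eps\le d^{-2C_0}$ and $\gamma\in(0,1]$. For every algorithm with exact evaluations and budget
$$1\le n\le\frac{c_0}8\Big(\frac{d\log(1/\eps)}\gamma\Big)^3,$$
there is a continuous $f:\X\to[0,1]$ satisfying Equation~\eqref{eq:star}, with $f^*=0$, such that $\Pb(f(\hat x)\le\eps)\le1/4$.
\end{theorem}

Together with Theorem~\ref{thm:up}, these give the bounds on $N_M$ and $N_S$ stated in the introduction.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:up}}

The budget is at most $3T\lceil\log_2(1/\delta)\rceil$, and $T\le Cd^3\Lambda^2\ell^2\log(d/\nu)$. This gives the stated bounds. We may assume that $f^*+\zeta<1$, since otherwise every point is $\eps$-optimal. In a given round, write
$$A=\{y'>f^*+\zeta\}.$$
Observations outside $\X$ exceed $1$. So if $A$ fails in some round, a queried point has observation at most $f^*+\zeta$, and then $f(\hat x)-f^*\le\eps$ by the choice of $\zeta$. It therefore suffices to show that, in one run, $A$ fails in some round with probability at least $1/2$.

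\paragraph{Step 1: Results on the probes.} Write $\X^*=\{x^*\pm\nu e_i:i\le d\}$. Since $\nu\le\eps/2$, we have $\X^*\subset(1-\eps/2)\X$. Call $(\mu,\Sigma)$ \emph{valid} if $|z_w|^2\le4d$ for all $w\in\X^*$. In this case also $|z_{x^*}|^2\le4d$, by convexity.

\begin{proposition}\label{prop:probe}
For either probe run at a valid pair, either $\Pb(A^c)\ge\kappa$, or $\E[\one_AS(w)]\ge\kappa$ for all $w\in\X^*$.
\end{proposition}

We also need the following estimates, where $Q=|\beta|^2+2\|B\|_F^2$.

\begin{lemma}\label{lem:mom}
Let $|z_w|^2\le4d$ and $|z_{w'}|^2\le4d$. Then
\begin{gather*}
\|P_w\|_{L^2}\le Cd\sqrt\ell,\qquad\|S(w)\|_{L^2}\le C\Lambda d\sqrt\ell,\qquad\|Q\|_{L^2}\le Cd^2\ell,\\
\|P_w-P_{w'}\|_{L^2}\le C|\omega_w-\omega_{w'}|.
\end{gather*}
The event $\{|G|^2\le6d\ell\}$ has probability at least $1-e^{-\ell}$. On it, $|S(w)|\le C\Lambda d^2\ell$ and $Q\le Cd^2\ell^2$.
\end{lemma}

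\paragraph{Step 2: The potential.} For $w\in\X^*$, with $z_w$ computed from $(\mu_t,\Sigma_t)$, set
$$V_t(w)=\tfrac12|z_w|^2+\tfrac12\log\det\Sigma_t-s_t.$$
We have $V_0(w)\le d/2$. The inflation ensures that $V_t(w)\ge|z_w|^2/2$, so the pair is valid as soon as $\max_wV_t(w)\le2d$.

If $p$ is the density of $\mathcal N(\mu_t,\Sigma_t)$, then $\mathcal N(\mu',\Sigma')$ has density $pe^{\eta S}/\mathcal Z$, where
$$\log\mathcal Z=\tfrac12\eta^2u^2\beta^\top H^{-1}\beta+\tfrac12\big(\tr(H-I)-\log\det H\big).$$
Since $0\le x-\log(1+x)\le x^2$ for $x\ge-1/2$, we get $0\le\log\mathcal Z\le\eta^2\Lambda^2Q$. Up to a constant, $V_t(w)+s_t$ is $-\log p(w)$. So before inflation the potential changes by
$$\Delta_t(w)=\alpha-\eta S(w)+\log\mathcal Z.$$
During the inflation, the derivative of the potential in $\log\varsigma$ is $(d-|z_w|^2)/2$, and $|z_w|$ decreases. If $|z_w|^2\ge d$ at the end, the potential has not increased. Otherwise, if $\varsigma>1$, it ends at $|z_w|^2/2<d/2$. Hence
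\begin{equation}\label{eq:rec}
V_{t+1}(w)\le\max\{V_t(w)+\Delta_t(w),\,d/2\}.
\end{equation}

\paragraph{Step 3: A single round.} Condition on a valid pair and write $\Delta=\Delta_t(w)$. Lemma~\ref{lem:mom} gives $\|\Delta\|_{L^2}\le C\eta\Lambda d\sqrt\ell$. By the choice of $\eta$,
$$\ell\|\Delta\|_{L^2}\le Cc_1,\qquad\ell^2\,\E\Delta^2\le Cc_1\ell\eta,\qquad\E\log\mathcal Z\le Cc_1\eta,$$
where $C$ does not depend on $c_1$ or $C_2$. As $e^{\min(x,1)}\le1+x+x^2$ on $\R$,
$$\E\big[\one_Ae^{\min(\ell\Delta,1)}\big]\le\Pb(A)+\ell\,\E[\one_A\Delta]+\ell^2\,\E\Delta^2.$$
In the first case of Proposition~\ref{prop:probe}, the right-hand side is at most $1-\kappa+Cc_1$. In the second, it is at most $1-\ell\eta(\kappa/2-Cc_1)$. Also, Lemma~\ref{lem:mom} gives $\ell\Delta\le Cc_1$ when $|G|^2\le6d\ell$. So for $c_1$ small enough,
\begin{equation}\label{eq:super}
\E\big[\one_A\one\{|G|^2\le6d\ell\}\,e^{\ell\Delta}\big]\le1.
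\end{equation}

\paragraph{Step 4: Induction over the rounds.} Let $\mathcal E_t$ be the event that in every round $j<t$ we have $\max_wV_j(w)\le2d$, the event $A$ holds, and $|G|^2\le6d\ell$. By Equations~\eqref{eq:rec} and~\eqref{eq:super},
$$\E\big[\one_{\mathcal E_{t+1}}e^{\ell V_{t+1}(w)}\big]\le\E\big[\one_{\mathcal E_t}e^{\ell V_t(w)}\big]+e^{\ell d/2}.$$
Therefore $\E[\one_{\mathcal E_t}e^{\ell V_t(w)}]\le(t+1)e^{\ell d/2}$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:exit}
\Pb\big(\exists t\le T:\ \mathcal E_t\text{ holds and }\max_wV_t(w)>2d\big)\le2d(T+1)^2e^{-\ell}\le1/4,
\end{equation}
for $C_2$ large enough. Likewise, $|G|^2>6d\ell$ in some round with probability at most $Te^{-\ell}\le1/4$.

\paragraph{Step 5: The end of a run.} We claim that $\max_wV_T(w)>2d$ always. This is clear if the last pair is not valid. If it is valid, then
$$\nu^2(\Sigma_T^{-1})_{ii}=\tfrac14|z_{x^*+\nu e_i}-z_{x^*-\nu e_i}|^2\le4d$$
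for all $i$. Hadamard's inequality gives $\det\Sigma_T\ge(\nu^2/4d)^d$, so that
$$V_T(w)\ge\alpha T-d\log(2d/\nu)\ge d\log10>2d.$$
If $A$ holds and $|G|^2\le6d\ell$ in all rounds, the event in Equation~\eqref{eq:exit} thus occurs, at the first time when $\max_wV_t(w)>2d$. So $A$ holds in all rounds with probability at most $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:probe} in Setting S}

Assume that $\Pb(A^c)<\kappa$. For $C_2$ large enough, the two error terms in Lemma~\ref{lem:score} sum to at most $10^{-4}$, in both settings. Write $F=F_1$. Given $y'$, we have $u=h(X)$ for a function $h$ that does not depend on $r$ or $G$.

\paragraph{Step 1: The slope.} Set $q=\eps\max(1,y')$ and $b=y'-q$. On $A$ we have $b\ge f^*$. This is immediate if $y'\le1$, and otherwise $b>1-\eps>f^*$. So Lemma~\ref{lem:ext} gives
$$F(x^*+e^s(x-x^*))-b\ge e^{\gamma s}(F(x)-b)\qquad\text{for }s\ge0.$$
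Since $h=\min\{\gamma^{-1}\log_+((F-b)/q),\Lambda\}$, it has slope $1$ from $x^*$ on $\mathcal G=\{y'\le F<qe^{\gamma\Lambda}\}$.

\paragraph{Step 2: The probability of $\mathcal G$.} As $y$ and $y'$ are i.i.d., $\Pb(y\ge y')\ge1/2$. Set $D=\max\{1,|\mu|,\|\lambda\Sigma\|_{\mathrm{op}}^{1/2}\}$. Then $\E|X|^2\le3dD^2$, so $|X|\le10\sqrt dD$ with probability at least $0.97$.

If $D>1$ then, given its width, $X'$ has a one-dimensional marginal whose standard deviation or absolute mean is at least $D$. The density of this marginal is at most $1/(2D)$ on $[-D/2,D/2]$. So in all cases $\max(1,|X'|)\ge D/40$ with probability at least $0.975$.

By the definition of $\phi$, we have $y\le2\max(1,|X|)/\eps$ and $\max(1,y')\ge\max(1,|X'|)/d$. On the two events above it follows that $y\le800d^{3/2}\eps^{-2}q<qe^{\gamma\Lambda}$, for $C_1$ large enough. Hence $\Pb(A,\,X\in\mathcal G)\ge0.44$. Applying Lemma~\ref{lem:score} conditionally on $(y',r)$, we get
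$$\E[\one_A\,uP_{x^*}]\ge0.43.$$

\paragraph{Step 3: The effect of the width.} Given $y'$, let $\bar h(r)\in[0,\Lambda]$ be the mean of $h$ under $\mathcal N(\mu,\lambda\Sigma+r^2I)$. Differentiating the Gaussian density and using Equation~\eqref{eq:Pbar} gives $\E[u\bar P\mid y',r]=r\bar h'(r)$. As $\log r$ is uniform on $[-8\Lambda,0]$,
$$\E[u\bar P\mid y']=\frac{\bar h(1)-\bar h(e^{-8\Lambda})}{8\Lambda}\le\frac18.$$
So $\E[\one_AS(x^*)]\ge0.3$. Finally, $|\omega_w-\omega_{x^*}|\le\nu/r\le e^{-\Lambda}$ for $w\in\X^*$. By Lemma~\ref{lem:mom}, $\E[\one_AS(w)]\ge0.3-C\Lambda e^{-\Lambda}\ge\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:probe} in Setting M}

Assume that $\Pb(A^c)<\kappa$ and fix $w\in\X^*$. Since $x^*+\mathbb B_2(\eps)\subset\X$, convexity gives $f(w)\le\nu/\eps=\zeta/2$. Since $r=0$, we have $S(w)=uP_w$. Write $\xi$ for the noise in $y$. We use the following remark in both branches. If a function $g$ satisfies $g(w)\le1/2$ and
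$$g(w+e^s(x-w))-g(w)\ge e^s(g(x)-g(w))\qquad\text{for all }x\in\R^d,\ s\ge0,$$
then $\min\{\log_+g,\Lambda\}$ has slope $1/2$ from $w$ on $\{1\le g<e^\Lambda\}$.

\paragraph{Step 1: Branch (a).} Let $p_a=\Pb(Y\le\tilde Y\le e^\sigma Y)$, where $Y,\tilde Y$ are independent copies of $y'$. On $A$, the remark applies to $g=F_\xi/y'$ by Lemma~\ref{lem:ext}. As $\Lambda>\sigma$, Lemma~\ref{lem:score}, applied given $(y',\xi)$, shows that in this branch
$$\E[\one_AS(w)]\ge\tfrac12(p_a-\kappa)-10^{-4}.$$

\paragraph{Step 2: Branch (b).} The set $\mathcal K=\{F_\xi\le y'\}$ is convex and independent of $(X^\circ,X)$. Condition on $(X^\circ,y^\circ,y',\xi)$. If $e^\sigma y^\circ>y'$, then $u=0$. Otherwise $X^\circ\in\mathcal K$, and on $A$ also $w\in\mathcal K$. The gauge
$$N(x)=\inf\{s>0:X^\circ+(x-X^\circ)/s\in\mathcal K\}\in[0,\infty]$$
is then convex, with $N(w)\le1$. Except for at most one value of $\tau$, we have $y>y'$ if and only if $\tau N(X)>1$. So the mean of $u$ over $\tau$ is $\min\{\log_+(N(X)/2),\Lambda\}$, and the remark applies to $g=N/2$.

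Set $\tau_0=e^{-\Lambda}$. If $X_{1/2}\notin\mathcal K$ and $X_{\tau_0}\in\mathcal K$, then $1\le g(X)<e^\Lambda$. By Lemma~\ref{lem:score}, in this branch
$$\E[\one_AS(w)]\ge\tfrac12(p_b-\kappa)-10^{-4},\qquad p_b=\Pb\big(e^\sigma y^\circ\le y'<\tilde y,\ X_{\tau_0}\in\mathcal K\big),$$
where $\tilde y=F_\xi(X_{1/2})$.

\paragraph{Step 3: Ordering three values.} The points $X^\circ$ and $X_{1/2}$ both have law $\mathcal N(\mu,\lambda_0\Sigma)$, and their cross-covariance is $\lambda_0\Sigma/2$. So $y^\circ,y',\tilde y$ have the same law. Let $U^\circ,U',\tilde U$ be their quantiles under this law, with ties broken by independent randomisation, so that each is uniform on $[0,1]$. Write $\varphi(x)=\E[U^\circ\mid X^\circ=x]$. The Hermite expansion of $\varphi$ gives
$$\mathrm{Cov}(U^\circ,\tilde U)=\mathrm{Cov}\big(\varphi(X^\circ),\varphi(X_{1/2})\big)\le\tfrac12\mathrm{Var}\,\varphi(X^\circ)\le\tfrac1{24}.$$
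Hence $\E|\tilde U-U^\circ|\ge\E(\tilde U-U^\circ)^2\ge1/12$. As $U'$ is independent of the other two,
$$\Pb(y^\circ\le y'\le\tilde y)\ge\Pb(U^\circ<U'<\tilde U)=\tfrac12\E|\tilde U-U^\circ|\ge\tfrac1{24}.$$
The events $\{y^\circ\le y'<e^\sigma y^\circ\}$ and $\{y'=\tilde y\}$ each have probability at most $p_a$. Therefore
$$p_b\ge\tfrac1{24}-2p_a-\Pb(X^\circ\in\mathcal K,\ X_{\tau_0}\notin\mathcal K).$$

\paragraph{Step 4: A short step rarely leaves a convex set.} Fix $\mathcal K$ and $X$, and set $\Psi(x)=x+\tau_0(X-x)$. The points $\Psi^j(X^\circ)$ are ordered on a line. So the events
$$\{\Psi^j(X^\circ)\in\mathcal K,\ \Psi^{j+1}(X^\circ)\notin\mathcal K\},\qquad0\le j<100,$$
are disjoint, and one of them has probability at most $1/100$. In coordinates where $X^\circ$ is standard Gaussian, $\Psi^j(X^\circ)$ has law $\mathcal N(sX,(1-s)^2I)$ for some $s\le100\tau_0$. By Pinsker's inequality, this law is within total variation $C\tau_0(\sqrt d+|X|)$ of the law of $X^\circ$. Averaging over $X$,
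$$\Pb(X^\circ\in\mathcal K,\ X_{\tau_0}\notin\mathcal K)\le\tfrac1{100}+C\sqrt d\,e^{-\Lambda}\le\tfrac1{48}.$$
So $2p_a+p_b\ge1/48$, and $p_a+p_b\ge1/96$. Averaging the two branches,
$$\E[\one_AS(w)]\ge\tfrac14\big(\tfrac1{96}-2\kappa\big)-10^{-4}\ge\kappa.\eqno\qed$$

\subsection{Proof of Theorem~\ref{thm:lowM}}\label{sec:lowproof}

\paragraph{Step 1: The hard functions.} Set $m=\lfloor d/2\rfloor\ge3$ and $L=\log(1/\eps)$. Write $x=(a,b)$ with $a,b\in\R^m$, ignoring the last coordinate if $d$ is odd. Let $W\in\R^{m\times m}$ have i.i.d.\ entries with density $m\cos^2(\pi ms/2)$ on $[-1/m,1/m]$, so that $\|W\|_F\le1$. Let $v$ be independent of $W$ and uniform on the sphere of radius $1/2$ in $\R^m$. Define
$$f_{W,v}(x)=\frac1{2d}\max\big\{|b-Wa|,\ \sqrt\eps\,|a-v|\big\}.$$
This function is convex and maps $\X$ to $[0,1]$. It vanishes at $x^*=(v,Wv)$, completed by a zero if $d$ is odd, and $x^*\in\mathbb B_2(3/4)$. We prove that the success probability, averaged over $(W,v)$, is at most $1/8$. We treat $\hat x$ as an additional query $x_{n+1}$.

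Say that $x_t=(a_t,b_t)$ is \emph{in the tube} if $|b_t-Wa_t|\le2d\sqrt\eps$. Outside the tube, the value does not depend on $v$. Set $\rho=\eps^{1/4}$ and $E_0=\{0\}$. Call $t$ a \emph{hit} if $x_t$ is in the tube and $\mathrm{dist}(a_t,E_{t-1})>\rho$. Set $E_t=E_{t-1}+\R a_t$ at a hit, and $E_t=E_{t-1}$ otherwise. Write $k=\dim E_{n+1}$ for the number of hits.

If $f_{W,v}(\hat x)\le\eps$, then $x_{n+1}$ is in the tube and $|a_{n+1}-v|\le2d\sqrt\eps$. For $C_0$ large enough, success therefore implies
\begin{equation}\label{eq:succ}
\mathrm{dist}(v,E_{n+1})\le2d\sqrt\eps+\rho<1/4.
\end{equation}

\paragraph{Step 2: There are few hits.} Write $M_t=\sum_{j\le t}a_ja_j^\top/|b_j-Wa_j|^2$, omitting the terms with $a_j=0$.

\begin{lemma}\label{lem:fisher}
For every algorithm and every $t$,
$$\E\log\det\Big(I+\frac{4M_t}{\sigma^2m^3}\Big)\le m\log2+\frac{8\pi^2t}{\sigma^2(m-2)^2}.$$
\end{lemma}

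The vectors $a_t$ at the hits have Gram determinant at least $\rho^{2k}$. Keeping only these terms in $M_{n+1}$,
$$\det\Big(I+\frac{4M_{n+1}}{\sigma^2m^3}\Big)\ge\Big(\frac{\rho^2}{\sigma^2m^3d^2\eps}\Big)^k\ge\eps^{-k/4},$$
because $\sigma^2d^5\le L^2d^5\le\eps^{-1/4}$ for $C_0$ large enough. Now use $m-2\ge d/7$ and $n+1\le2c_0\sigma^2d^3L$. Lemma~\ref{lem:fisher} gives $\E k\le m(4\log2/L+Cc_0)\le m/1000$ for suitable $c_0,C_0$. So
\begin{equation}\label{eq:hits}
\Pb(k>m/100)\le0.1.
\end{equation}

\paragraph{Step 3: Few hits do not locate $v$.} Let $v_t$ be the orthogonal projection of $v$ on $E_t$, and let $t^*$ be the first $t$ with $|v-v_t|<1/4$. Set
$$\mathcal B=\{t^*\le n+1,\ \dim E_{t^*}\le m/100\}.$$
Consider a modified experiment where, in the answer to query $t$, the term $|a_t-v|$ is replaced by
$$D_t=\big(|a_t-v_t|^2+|v-v_t|^2\big)^{1/2}=\big(|a_t|^2-2\langle a_t,v_t\rangle+1/4\big)^{1/2}.$$
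Fix $W$, the noise, and the internal randomness of the algorithm. The modified experiment accesses $v$ only through inner products with orthonormal vectors, each of which is determined by the previous inner products. By rotation invariance, these inner products have the law of successive coordinates of $v$. On $\mathcal B$ we have $|v_{t^*}|^2>3/16$. So by Markov's inequality, $\mathcal B$ has probability at most $(1/400)/(3/16)<0.014$ in the modified experiment.

We now compare the two experiments at a time $t<t^*$. Outside the tube, the answers agree, since $D_t\le2d$ and $|a_t-v|\le2d$. In the tube, $\mathrm{dist}(a_t,E_t)\le\rho$, so that
$$\big|D_t^2-|a_t-v|^2\big|=2|\langle a_t,v-v_t\rangle|\le\rho,\qquad D_t^2\ge1/16.$$
The logarithms of the two noiseless answers thus differ by at most $16\rho$. The derivative of the density of $Z_t$ has $L^1$ norm $4$, so the laws of the two answers are within total variation $32\rho/\sigma$. The event $\mathcal B$ involves only the answers before $t^*$. Coupling these answers one by one gives, in the true experiment,
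$$\Pb(\mathcal B)\le0.014+32n\rho/\sigma\le0.014+32c_0d^3L^2\eps^{1/4}\le0.025.$$
By Equations~\eqref{eq:succ} and~\eqref{eq:hits}, the success probability is at most $0.1+\Pb(\mathcal B)\le1/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lowS}}

We may assume that the algorithm never repeats a query, since it can answer a repetition from memory and query a new point instead. Set $\eps_1=\eps^{1/(2\gamma)}\le d^{-C_0}$ and $\sigma=\log(1/\eps_1)$. Draw $f_{W,v}$ as in Subsection~\ref{sec:lowproof}, with $\eps_1$ in place of $\eps$. Run the algorithm on the noisy answers $(\xi_tf_{W,v}(x_t))^\gamma$. As $n\le c_0\sigma^2d^3\log(1/\eps_1)$, we have shown that
$$\Pb(f_{W,v}(\hat x)\le\eps_1)\le1/8.$$

\paragraph{Step 1: The queries lie on distinct rays.} For fixed $x$, the prior probability that $f_{W,v}(x)=0$ is zero, and otherwise the answer at $x$ has a density. Fix the internal randomness. By induction on $t$, the joint law of $(W,v)$ and the first $t$ answers is absolutely continuous with respect to the product of the prior and Lebesgue measure. The queries are functions of the answers. Moreover the law of $x^*$ gives mass zero to every line, since $v$ is uniform on a sphere. So, almost surely, the directions $\theta_t=(x_t-x^*)/|x_t-x^*|$, $t\le n$, are well defined and pairwise distinct.

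\paragraph{Step 2: Storing the noise in the function.} Choose $\varrho>0$ such that the $\theta_t$ are more than $\varrho$ apart with probability at least $31/32$. Partition the unit sphere into finitely many Borel sets of diameter at most $\varrho$. By inner regularity of the laws of the $\theta_t$, these sets contain compact subsets $\Theta_i$ whose union contains all the $\theta_t$ with probability at least $31/32$. Take a continuous partition of unity $(\chi_i)_i$ on the sphere such that $\chi_i=1$ on $\Theta_i$. Draw i.i.d.\ copies $\bar\xi_i$ of the noise, and set $f(x^*)=0$ and
$$f(x)=\Big(f_{W,v}(x)\sum_i\bar\xi_i\,\chi_i\Big(\frac{x-x^*}{|x-x^*|}\Big)\Big)^\gamma\qquad\text{for }x\ne x^*.$$
This function is continuous and takes values in $[0,1]$. It satisfies Equation~\eqref{eq:star} with equality, because $f_{W,v}$ is positively homogeneous around $x^*$.

As long as the directions fall in distinct sets $\Theta_i$, each exact evaluation of $f$ reveals a fresh $\bar\xi_i$. So the exact experiment can be coupled with the noisy one in such a way that they agree with probability at least $15/16$. Since all $\bar\xi_i\ge\eps_1$, the inequality $f(\hat x)\le\eps$ implies $f_{W,v}(\hat x)\le\eps^{1/\gamma}/\eps_1=\eps_1$. The success probability, averaged over the random $f$, is thus at most $1/8+1/16\le1/4$. Some realisation of $f$ satisfies the theorem. \qed

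\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Write $F=F_\xi$ and $x_s=w+s(x-w)$. The claim is equivalent to
$$F(x_s)-F(w)\le s^\gamma(F(x)-F(w))\qquad\text{for all }x\in\R^d,\ s\in(0,1].$$
For $x\in\X$ this holds by assumption. Let $x\notin\X$, so that $F(x)>1\ge F(w)$. As $\phi$ is convex, $\phi(w)=0$ and $F(w)\ge0$,
$$\phi(x_s)-F(w)\le s(\phi(x)-F(w))\le s^\gamma(F(x)-F(w)).$$
This settles the case $x_s\notin\X$. Otherwise let $s_1\ge s$ be such that $x_{s_1}$ is on the border of $\X$. Then $F(x_{s_1})\le1=\phi(x_{s_1})$, and
$$F(x_s)-F(w)\le(s/s_1)^\gamma\big(\phi(x_{s_1})-F(w)\big)\le s^\gamma(F(x)-F(w)).$$
Finally, $\{F\le y\}$ is a sublevel set of $f$ if $y<1$, and a sublevel set of $\phi$ if $y\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Write $J=\lambda(|G|^2-d-1)-1$. As $\lambda\le1/d$, each fixed moment of $J$ is bounded by an absolute constant. We have $\lambda^{-1/2}\le7\sqrt{d\ell}$, and $\langle G,Rz_w\rangle$ is a centred Gaussian with variance at most $4d$. Moreover,
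\begin{gather*}
\langle\beta,z_w\rangle=\lambda^{-1/2}J\langle G,Rz_w\rangle,\qquad|\beta|\le\lambda^{-1/2}|J||G|,\\
|z_w^\top Bz_w|\le\langle G,Rz_w\rangle^2+4d,\qquad\max\{|\tr B|,\|B\|_F\}\le|G|^2+d.
\end{gather*}
The first three bounds follow by the Cauchy--Schwarz inequality. The same displays give the bounds on $\{|G|^2\le6d\ell\}$, where $|J|\le2$. The complement of this event has probability at most $2^{d/2}e^{-3d\ell/2}\le e^{-\ell}$, since $\E e^{|G|^2/4}=2^{d/2}$. For the remaining bound, write $\omega_\pm=\omega_w\pm\omega_{w'}$. Then $\lambda|\omega_+|\le1$, and
$$P_w-P_{w'}=J\langle G,\omega_-\rangle-\lambda\big(\langle G,\omega_-\rangle\langle G,\omega_+\rangle-\langle\omega_-,\omega_+\rangle\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Affine maps preserve rays, so we work in the variable $G$, and keep the names $h$ and $\mathcal G$. Write $\omega=\omega_w$, $\psi(g)=1+\lambda\langle g,\omega\rangle$, and $\mathfrak n$ for the standard Gaussian density. By a change of variables,
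$$\mathcal I(s):=\int h(\omega+e^s(g-\omega))\,(\psi_+\mathfrak n)(g)\,dg=e^{-ds}\int h(g)\,(\psi_+\mathfrak n)(\omega+e^{-s}(g-\omega))\,dg.$$
Since $h$ is bounded and $\psi_+$ is Lipschitz, the second expression can be differentiated at $0$ by dominated convergence. This gives $\mathcal I'(0)=\E[h(G)P_w\one\{\psi(G)>0\}]$. In the first expression, the right difference quotients of the integrand are non-negative. By Fatou's lemma,
$$\mathcal I'(0)\ge\theta\,\E[\psi_+(G)\one\{G\in\mathcal G\}]\ge\theta\,\Pb(G\in\mathcal G)-\E|\psi(G)-1|.$$
Now $\psi(G)-1$ is a centred Gaussian with variance $\lambda^2|\omega|^2\le4d\lambda\le1/(4\ell)$. So $\E|\psi(G)-1|\le\ell^{-1/2}$ and $\Pb(\psi(G)\le0)\le e^{-2\ell}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mom}, removing the indicator from $\mathcal I'(0)$ costs at most $C\Lambda d\sqrt\ell\,e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
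Condition on $v$ and on the internal randomness, and let $\mathcal F_t$ be generated by $y_1,\ldots,y_t$. The density of $\log\xi_t$ is $\psi^2$, where $\psi(s)=\sqrt{2/\sigma}\,|\sin(\pi s/\sigma)|\,\one\{-\sigma\le s\le0\}$. The function $\psi$ is Lipschitz, with
$$\int\psi\psi'=0,\qquad\iota:=4\int(\psi')^2=4\pi^2/\sigma^2.$$
Write $h_t(W)=\log f_{W,v}(x_t)$, and $\varphi_t^2$ for the density of $W$ given $\mathcal F_t$. Then $\varphi_t$ is proportional to $\varphi_0\prod_{j\le t}\psi(\log y_j-h_j)$. The $j$-th factor is a bounded Lipschitz function of $f_{W,v}(x_j)$. So $\varphi_t$ is Lipschitz in $W$ and compactly supported. Viewing its gradient as an $m\times m$ matrix, set
$$J_t=4\int(\nabla\varphi_t)^\top\nabla\varphi_t\,dW,\qquad\text{so that }J_0=\pi^2m^3I,$$
and
$$K_t=J_0+J_t+\iota\,\E[M_t\mid\mathcal F_t].$$
Let $(a,b)$ be query $t+1$. If $a=0$, then $K_{t+1}=K_t$. Otherwise set $H_t=\E[|b-Wa|^{-2}\mid\mathcal F_t]$.

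\smallskip\noindent\textbf{Bound on $H_t$.} Hardy's inequality states that, for $m\ge3$ and $g$ Lipschitz and compactly supported on $\R^m$,
$$\int\frac{g(z)^2}{|z-b|^2}\,dz\le\frac4{(m-2)^2}\int|\nabla g(z)|^2\,dz.$$
Set $e=K_t^{-1}a/(a^\top K_t^{-1}a)$, so that $\langle e,a\rangle=1$. Decompose $W=W_0+ze^\top$, with $z=Wa$ and $W_0a=0$. The gradient of $\varphi_t$ in $z$ is $(\nabla\varphi_t)e$. Applying Hardy's inequality in $z$ and integrating over $W_0$,
\begin{equation}\label{eq:hardy}
H_t\le\frac{e^\top J_te}{(m-2)^2}\le\frac{e^\top K_te}{(m-2)^2}=\frac1{(m-2)^2\,a^\top K_t^{-1}a}.
\end{equation}

\smallskip\noindent\textbf{Growth of $K_t$.} Write $h=h_{t+1}$, and $q$ for the density of $\log y_{t+1}$ given $\mathcal F_t$. When $\log y_{t+1}=s$, we have $\varphi_{t+1}=\varphi_t\,\psi(s-h)/\sqrt{q(s)}$. Expand $J_{t+1}$ and integrate against $q(s)\,ds$. The factor $q$ cancels, and the cross terms vanish because $\int\psi\psi'=0$. Hence
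$$\E[J_{t+1}\mid\mathcal F_t]=J_t+\iota\,\E[(\nabla h)^\top\nabla h\mid\mathcal F_t]\preceq J_t+\iota H_t\,aa^\top.$$
Here we used that, almost everywhere, $\nabla h$ is either $0$ or $(Wa-b)a^\top/|Wa-b|^2$. All the integrals converge by Equation~\eqref{eq:hardy}. Also $\E[M_{t+1}\mid\mathcal F_t]=\E[M_t\mid\mathcal F_t]+H_taa^\top$. So $\E[K_{t+1}\mid\mathcal F_t]\preceq K_t+2\iota H_taa^\top$. By concavity of $\log\det$ and Equation~\eqref{eq:hardy},
$$\E[\log\det K_{t+1}\mid\mathcal F_t]\le\log\det K_t+2\iota H_t\,a^\top K_t^{-1}a\le\log\det K_t+\frac{2\iota}{(m-2)^2}.$$
Since $K_0=2J_0$, one more use of Jensen's inequality gives
$$\E\log\det(J_0+\iota M_t)\le\E\log\det K_t\le\log\det(2J_0)+\frac{2\iota t}{(m-2)^2}.$$
Subtracting $\log\det J_0$ proves the lemma.
\end{proof}

\end{document}
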